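# Explicit large deviations of the Lyapunov exponent and of the density of states at all energies for the one-dimensional white-noise Anderson model

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the one-dimensional Schrödinger equation with a Gaussian white-noise potential, the rate function of the finite-size Lyapunov exponent at one energy is not known in closed form. We show that the rate function becomes explicit when all energies are considered together. The finite-size Lyapunov exponent, seen as a function on the upper half-plane of complex energies, satisfies a full large deviation principle at every disorder strength. On nonnegative functions with the free growth at large energy, the rate is $\int dE\,[\rho\ln(\rho/w\lambda)-\rho+w\lambda]$, and elsewhere it is infinite. Here $\lambda(E)$ and $\rho(E)$ are the atypical Lyapunov exponent and density of states, and $w(E)$ is given by Airy functions. We deduce a variational formula for the joint moments of transfer-matrix norms at real energies, for exponents of a common sign, and the joint large deviations of the numbers of levels in bounded intervals. We also obtain an optimal spectral lower bound on the relative entropy, with respect to white noise, of any random potential whose Lyapunov exponent is self-averaging.

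## I. Introduction

The Schrödinger equation on a line with a Gaussian white-noise potential, or Halperin model, is the basic solvable model of Anderson localization. In an infinite sample its density of states and its Lyapunov exponent are deterministic, and both are given by Airy functions [2–4]. In a sample of length $L$ they fluctuate. At one fixed energy, the first cumulants of the Lyapunov exponent, the even moments of the wave function and several asymptotic regimes are known [5–8] (see [9] for several channels). So is the renewal structure that governs the number of levels [10]. The full rate function of the Lyapunov exponent, however, comes from an eigenvalue problem with no known closed solution.

Monthus [1] approached this problem through the large deviations of Markov processes. In that theory a rate function is often intractable for one observable, but explicit for a sufficiently complete family of observables, called level 2.5. In [1] this family consists of the empirical density and the empirical current of the Riccati variable at one energy. It carries no information on the correlations between energies, although all energies feel the same potential.

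The present paper shows that the Halperin model has a second level at which the rate function is explicit, and that this level is made of the physical observables themselves. The probability that a sample displays the Lyapunov exponent $\lambda(E)$ and the density of states $\rho(E)$ at all energies behaves as

$$
\exp\left(-L\int_{-\infty}^{+\infty}dE\left[\rho\ln\frac{\rho}{w\lambda}-\rho+w\lambda\right]\right),\qquad w(E)=\frac{\rho_*(E)}{\lambda_*(E)},\tag{1}
$$

where stars denote typical values. Theorem 1 gives the precise statement, with its topology and its constraints. Equation (1) has the form of the level 2.5 rate function of a Markov jump process [11]. The density of states takes the place of the flows, the Lyapunov exponent that of the occupation measure, and the Thouless relation [12] that of the conservation law.

The closest earlier results come from classical integrable systems. Entropies of this Boltzmann type appear in the thermodynamic Bethe ansatz for the Toda chain [13] and for the KdV soliton gas [14]. Large deviation principles for the spectrum of the Toda Lax matrix were proved by Guionnet and Memin [15], and by Grava, Guionnet, Kozlowski and Little [16], whose rate function generalizes the Toda free energy. These theorems concern lattice matrices with one level per site and a special law for the hopping terms. The white-noise operator is formally a band-edge limit of such matrices, but it has infinitely many levels per unit length and its potential has infinite mean square. To our knowledge, no large deviation principle for its whole spectrum has been published.

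The proof works directly in the continuum and borrows two ideas. Our ansatz for the tilted Riccati dynamics is suggested by the tridiagonal $\beta$-ensembles, whose spectral weights are normalized gamma variables [17] and whose high-temperature limit obeys a Riccati equation in the energy [18]. We verify the ansatz using variables of the type that Sklyanin introduced for the Gaudin model [19].

Section II defines the observables and states the theorem. Section III computes the generating function of the Lyapunov exponents at several complex energies, and Section IV evaluates its Legendre transform. Section V contains the applications and Section VI our conclusions. Two technical lemmas are proved in Appendices A and B.

## II. Lyapunov exponent and density of states as functions of the energy

We first write the model at complex energy (subsection A) and define the space in which its Lyapunov exponent fluctuates (subsection B). The typical values are recalled in subsection C, and the main result is stated in subsection D.

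### A. Two-dimensional matrix Langevin dynamics at complex energy

Let $B$ be a standard Brownian motion, $\eta=dB/dx$, $\sigma>0$ and $D=\sigma^2/2$. Averages are written $\langle\cdot\rangle$. For a complex energy $z=E+iy$, the equation

$$
-\psi''+\sigma\eta(x)\psi=z\psi\tag{2}
$$

is a matrix Langevin dynamics for the vector $Y=(\psi,\psi')^T$:

$$
\frac{dY}{dx}=\left[\begin{pmatrix}0&1\\-z&0\end{pmatrix}+\eta(x)\begin{pmatrix}0&0\\ \sigma&0\end{pmatrix}\right]Y .\tag{3}
$$

The Itô and Stratonovich interpretations agree. Let $T_L(z)$ be the transfer matrix from $0$ to $L$, and let $\|\cdot\|$ be the Hilbert–Schmidt norm. Since $\det T_L=1$, we have $\|T_L\|\ge1$. The first estimate of Appendix A shows that the entries of $T_L(z)$ are entire functions of order at most $1/2$. It also shows that $\sup_{x\le L}\|T_x(z)\|$ has moments of all orders, locally uniformly in $z$.

The Hermitian form $Q(Y)=-\operatorname{Im}(\psi'\bar\psi)$ satisfies

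$$
\frac{d}{dx}Q(Y)=y\,|\psi|^2 .\tag{4}
$$

Both columns of the transfer matrix start from $Q=0$, so for $L>0$ its entries have only real zeros. By Hadamard's factorization, the modulus of each entry of $T_L(E+iy)$ is nondecreasing in $y\ge0$.

### B. Finite-size Lyapunov profile and finite-size density of states

Let $\psi_L(z)$ be the value at $x=L$ of the solution with $\psi(0)=0$ and $\psi'(0)=1$. Its zeros $E_n$ are the Dirichlet levels of the sample. The finite-size Lyapunov exponent is

$$
\lambda_L(z)=\frac1L\ln|\psi_L(z)|,\qquad z\in\mathbb H=\{y>0\}.\tag{5}
$$

We call *profile* any harmonic function $\lambda$ on $\mathbb H$ with $\partial_y\lambda\ge0$. The space $\mathcal X$ of profiles carries the topology of locally uniform convergence, and $\lambda_L$ is a random element of $\mathcal X$.

For a profile, $F_\lambda=-(\partial_E-i\partial_y)\lambda$ is a Herglotz function, meaning that it is holomorphic with nonnegative imaginary part. A profile therefore has two boundary data:

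$$
\lambda(E)=\lim_{y\downarrow0}\lambda(E+iy),\qquad dN(E)=\lim_{y\downarrow0}\frac1\pi\,\partial_y\lambda(E+iy)\,dE .\tag{6}
$$

The first limit is monotone. The second is a vague limit of measures, and $dN$ depends continuously on $\lambda$ for the vague topology. For the profile $\lambda_L$ one finds the finite-size density of states $dN_L=L^{-1}\sum_n\delta_{E_n}$. The fact that $\lambda(E)$ and $dN$ come from one harmonic function is the Thouless relation.

### C. Typical values

Define

$$
\Omega(z)=D\,\frac{d}{dz}\ln\operatorname{Ai}\!\left(e^{-i\pi/3}D^{-2/3}z\right).\tag{7}
$$

By the standard properties of the Airy function, $\Omega$ is holomorphic near the closed upper half-plane, where it satisfies

$$
D\Omega'+\Omega^2+z=0,\qquad \Omega(z)=-\sqrt{-z}+O(1/|z|)\quad\text{as }|z|\to\infty .\tag{8}
$$

The square root has positive real part on $\mathbb H$. We put $\lambda_*=-\operatorname{Re}\Omega$ and

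$$
N_*(E)=\frac1\pi\operatorname{Im}\Omega(E)=\frac{D^{1/3}}{\pi^2\,[\operatorname{Ai}^2+\operatorname{Bi}^2](-D^{-2/3}E)},\qquad \rho_*=N_*' .\tag{9}
$$

These are the classical typical values [3,4]. The imaginary part of Eq. (8) on the real axis gives

$$
w(E)\equiv\frac{2N_*(E)}{D}=\frac{\rho_*(E)}{\lambda_*(E)} .\tag{10}
$$

The function $w$ is smooth and positive. It tends to zero at $-\infty$ and behaves as $2\sqrt E/(\pi D)$ at $+\infty$.

### D. Explicit rate function

A profile is called *admissible* if

$$
\lambda(z)\ge0\quad\text{and}\quad\lim_{r\to\infty}\frac{\lambda(rz)}{\sqrt r}=\operatorname{Re}\sqrt{-z}\qquad\text{for every }z\in\mathbb H .\tag{11}
$$

If $\lambda$ is admissible and its measure $dN$ has a density $\rho$, we set

$$
I(\lambda)=\int_{-\infty}^{+\infty}dE\left[\rho(E)\ln\frac{\rho(E)}{w(E)\lambda(E)}-\rho(E)+w(E)\lambda(E)\right].\tag{12}
$$

The first term is $0$ where $\rho=0$, and $+\infty$ where $\rho>0=\lambda$. The integrand is nonnegative. For all other profiles we set $I(\lambda)=+\infty$.

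**Theorem 1.** *Let $\sigma>0$. The function $I$ is convex, has compact sublevel sets in $\mathcal X$, and vanishes only at $\lambda_*$. For every Borel set $A\subset\mathcal X$,*

$$
-\inf_{\operatorname{int}A}I\;\le\;\liminf_{L\to\infty}\frac1L\ln\mathbb P(\lambda_L\in A)\;\le\;\limsup_{L\to\infty}\frac1L\ln\mathbb P(\lambda_L\in A)\;\le\;-\inf_{\bar A}I .\tag{13}
$$

Sections III and IV, together with the appendices, contain the proof.

## III. Generating function at several energies via the tilted Riccati dynamics

Fix distinct energies $z_1,\dots,z_p\in\mathbb H$ and real numbers $k_1,\dots,k_p$. In this section we compute the growth rate of

$$
Z_L(k)=\left\langle e^{L\sum_jk_j\lambda_L(z_j)}\right\rangle=\Big\langle\prod_{j=1}^p|\psi_L(z_j)|^{k_j}\Big\rangle .\tag{14}
$$

Subsection A shows that the initial condition can be chosen freely. Subsection B constructs an auxiliary function of the energy. It defines a random initial condition that is an exact eigenvector of the tilted dynamics (subsection C), and the growth rate follows (subsection D). Throughout, we double the indices by setting $z_{j+p}=\bar z_j$ and $k_{j+p}=k_j$.

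### A. Insensitivity to the boundary conditions

**Lemma 1.** *Let $L\ge2$. For each $j\le p$, let $Y_j=(\psi_j,\psi_j')^T$ solve Eq. (3) at energy $z_j$, starting from a deterministic unit vector with $Q\ge0$. Then the three averages*

$$
\Big\langle\prod_j|\psi_j(L)|^{k_j}\Big\rangle,\qquad\Big\langle\prod_j|Y_j(L)|^{k_j}\Big\rangle,\qquad\Big\langle\prod_j\|T_L(z_j)\|^{k_j}\Big\rangle
$$

*are finite and lie between $Z_L/C$ and $CZ_L$. The constant $C$ does not depend on $L$ or on the initial vectors, and it is uniform for bounded $\sigma$.*

The proof is in Appendix A.

### B. Nonlinear boundary problem in the energy plane

With the Poisson kernel $P_z(E)=\operatorname{Im}z/(\pi|E-z|^2)$, define the source

$$
s(E)=\sum_{j=1}^pk_jP_{z_j}(E).\tag{15}
$$

We look for a bounded harmonic function $U$ on $\mathbb H$, smooth up to the real axis, such that

$$
\frac1\pi\,\partial_yU=w\,(e^U-1)+s\qquad\text{on }\mathbb R .\tag{16}
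$$

This is the thermodynamic Bethe ansatz equation of the problem. From $U$ we define

$$
\Phi(z)=\Omega(z)+\frac D2\Big[\sum_{j=1}^p\frac{k_j}{z-\bar z_j}-(\partial_E-i\partial_y)U(z)\Big],\qquad \mu(k)=-\sum_{j=1}^pk_j\operatorname{Re}\Phi(z_j).\tag{17}
$$

We extend $\Phi$ to the lower half-plane by $\Phi(\bar z)=\overline{\Phi(z)}$, and we put $n(E)=N_*(E)e^{U(E)}$.

**Lemma 2.** *The problem (16) has a unique solution. For nonreal $z$ and $\zeta$,*

$$
\Phi(\zeta)-\Phi(z)=\int dE\,n(E)\left[\frac1{E-\zeta}-\frac1{E-z}\right],\tag{18}
$$

$$
D\Phi'(z)+\Phi(z)^2+z=\frac D2\sum_{j=1}^{2p}k_j\,\frac{\Phi(z)-\Phi(z_j)}{z-z_j}.\tag{19}
$$

*For $z\in\mathbb H$,*

$$
|U(z)|\le\frac{C}{(1+|z|)^{1/2}},\qquad\lim_{r\to\infty}\sqrt r\,U(rz)=-2\mu\,\operatorname{Re}\frac1{\sqrt{-z}} .\tag{20}
$$

*The partial derivatives of $\mu(k)$ exist at every $k\in\mathbb R^p$, and $\partial_{k_j}\mu(0)=\lambda_*(z_j)$.*

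The proof is in Appendix B.

### C. Explicit eigenvector of the tilted Fokker–Planck operator

We use the Riccati variables $m_j=-\psi_j'/\psi_j$, whose sign is opposite to that of [1]. Since $\operatorname{Im}m_j=Q(Y_j)/|\psi_j|^2$, Eq. (4) shows that they stay in $\mathbb H$ if they start there. They are all driven by the same noise:

$$
dm_j=(z_j+m_j^2)\,dx-\sigma\,dB,\qquad d\ln|\psi_j|=-\operatorname{Re}m_j\,dx .\tag{21}
$$

Put $m_{j+p}=\bar m_j$ and let $\partial_j$ be the Wirtinger derivative with respect to $m_j$. The generator tilted by the weight $\prod_j|\psi_j|^{k_j}$ is

$$
\mathcal L_k=\sum_{j=1}^{2p}(z_j+m_j^2)\,\partial_j+D\Big(\sum_{j=1}^{2p}\partial_j\Big)^2-\frac12\sum_{j=1}^{2p}k_jm_j .\tag{22}
$$

Let $\Gamma$ be the random measure on $\mathbb R$ with independent masses on disjoint sets, such that $\Gamma(A)/D$ has the gamma law of shape $D^{-1}\int_An\,dE$ for bounded $A$. Let $\Pi$ be the joint law of

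$$
m_j=\Phi(z_j)+\int\frac{\Gamma(dE)-n(E)\,dE}{E-z_j},\qquad j=1,\dots,p .\tag{23}
$$

The cumulant of order $l$ of $\int\varphi\,d\Gamma$ is $(l-1)!\,D^{l-1}\int\varphi^ln\,dE$. Since $n=O(|E|^{1/2})$, the centered integral in Eq. (23) converges and has moments of all orders.

By Eq. (18),

$$
\operatorname{Im}m_j=\pi\int P_{z_j}\,d\Gamma\ge c_R\,\Gamma([0,R])\qquad\text{for every }R>0,
$$

with $c_R>0$. The shape of $\Gamma([0,R])$ tends to infinity with $R$, so $1/\operatorname{Im}m_j$ also has moments of all orders. Thus every power of

$$
\Lambda(m)=\sum_{j=1}^p\Big(1+|m_j|^2+\frac1{\operatorname{Im}m_j}\Big)
$$

is integrable under $\Pi$. We call a smooth function on $\mathbb H^p$ *moderate* if it is bounded by a multiple of a power of $\Lambda$, together with its derivatives of order at most two.

**Lemma 3.** *For every moderate function $G$,*

$$
\int\mathcal L_kG\,d\Pi=\mu(k)\int G\,d\Pi .\tag{24}
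$$

*Proof.* Multiplying $G$ by a smooth cutoff function of $\Lambda/R$ and using dominated convergence, we may assume that $G$ has compact support. By Fourier inversion it is then enough to treat the plane waves

$$
G=\exp\sum_jt_jm_j,\qquad t_{j+p}=-\bar t_j .
$$

In this proof all sums over $j$ run from $1$ to $2p$. Set

$$
h(E)=\sum_j\frac{t_j}{E-z_j},\qquad q(E)=\frac1{1-Dh(E)} .
$$

The function $h$ is purely imaginary on the real axis. The characteristic function of $\Pi$ is

$$
\int G\,d\Pi=\exp\Big\{\sum_jt_j\Phi(z_j)-\frac1D\int dE\,n\,\big[\ln(1-Dh)+Dh\big]\Big\}.\tag{25}
$$

Differentiating with respect to $t_j$ gives

$$
\int m_jG\,d\Pi=A_j\int G\,d\Pi,\qquad \int m_j^2G\,d\Pi=(A_j^2+V_j)\int G\,d\Pi,
$$

where

$$
A_j=\Phi(z_j)+\int dE\,n\,\frac{q-1}{E-z_j},\qquad V_j=D\int dE\,n\,\frac{q^2}{(E-z_j)^2}.\tag{26}
$$

So Eq. (24) is equivalent to

$$
\sum_jt_jz_j+D\Big(\sum_jt_j\Big)^2+\sum_jt_jA_j^2+\sum_jt_jV_j-\frac12\sum_jk_jA_j=\mu .\tag{27}
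$$

By continuity we may assume that all $t_j$ are nonzero and that the monic polynomial $(1-Dh)\prod_j(E-z_j)$ has simple zeros $\zeta_1,\dots,\zeta_{2p}$. Such $t$ are dense, because the discriminant is a polynomial in $t$ that does not vanish at $t=0$. The $\zeta_l$ differ from the $z_j$. They are not real, because $\operatorname{Re}(1-Dh)=1$ on the real axis. Since $q(z_j)=0$, we have

$$
q(E)=1+\sum_l\frac{c_l}{E-\zeta_l},\qquad c_l=-\frac1{Dh'(\zeta_l)},\qquad\sum_l\frac{c_l}{\zeta_l-z_j}=1 .\tag{28}
$$

We now express each term of Eq. (27) in the variables $(\zeta_l,c_l)$.

(a) The partial fraction expansion of $q(E)/(E-z_j)$ is $\sum_lc_l(\zeta_l-z_j)^{-1}(E-\zeta_l)^{-1}$. Together with Eqs. (18) and (28), this gives

$$
A_j=\sum_l\frac{c_l\,\Phi(\zeta_l)}{\zeta_l-z_j}.
$$

(b) The sum $\sum_jt_j(\zeta_l-z_j)^{-1}(\zeta_{l'}-z_j)^{-1}$ vanishes for $l\ne l'$, because $h(\zeta_l)=h(\zeta_{l'})$. For $l=l'$ it equals $-h'(\zeta_l)=1/(Dc_l)$. Hence

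$$
\sum_jt_jA_j^2=\frac1D\sum_lc_l\,\Phi(\zeta_l)^2 .
$$

(c) Since $q'=Dh'q^2$, the derivative of Eq. (18) gives

$$
\sum_jt_jV_j=-\int dE\,n\,q'=\sum_lc_l\,\Phi'(\zeta_l).
$$

(d) The coefficient of $E^{-2}$ in the expansion $q=1+Dh+D^2h^2+\cdots$ at infinity gives

$$
\sum_jt_jz_j+D\Big(\sum_jt_j\Big)^2=\frac1D\sum_lc_l\,\zeta_l .
$$

The left side of Eq. (27) is therefore

$$
\frac1D\sum_lc_l\Big[\zeta_l+\Phi(\zeta_l)^2+D\Phi'(\zeta_l)-\frac D2\sum_j\frac{k_j\Phi(\zeta_l)}{\zeta_l-z_j}\Big]=-\frac12\sum_jk_j\Phi(z_j)\sum_l\frac{c_l}{\zeta_l-z_j},
$$

where we used Eq. (19) at $z=\zeta_l$. By Eqs. (28) and (17), this equals $\mu$. ∎

### D. Scaled cumulant generating function

**Proposition 1.** *For all $k\in\mathbb R^p$,*

$$
\lim_{L\to\infty}\frac1L\ln Z_L(k)=\mu(k),\tag{29}
$$

*and $\mu$ is convex and differentiable on $\mathbb R^p$.*

*Proof.* For $m\in\mathbb H^p$, start Eq. (3) from $\psi_j(0)=1$ and $\psi_j'(0)=-m_j$. The tilted semigroup is

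$$
(S_xG)(m)=\Big\langle G(m(x))\prod_{j=1}^p|\psi_j(x)|^{k_j}\Big\rangle .
$$

We have $|Y_j(x)|\le\|T_x(z_j)\|(1+|m_j|)$, and Eq. (4) gives $|\psi_j\psi_j'|\ge Q(Y_j)\ge\operatorname{Im}m_j$. So, for bounded $x$, the quantities $|\psi_j(x)|^{\pm1}$ and $\Lambda(m(x))$ are bounded by a power of $\Lambda(m)$ times a random variable with moments of all orders.

Moreover $\psi_j(x)$ is an affine function of $m_j$ with no zero in $\mathbb H$, so $|\partial_j\psi_j/\psi_j|\le1/\operatorname{Im}m_j$. Differentiating under the average, we see that $u_x=S_x1$ is moderate.

The Markov property and Itô's formula give

$$
u_{x+\epsilon}-u_x=\int_0^\epsilon S_{x'}\mathcal L_ku_x\,dx' .
$$

By dominated convergence and Lemma 3, the continuous function $x\mapsto\int u_x\,d\Pi$ has right derivative $\mu\int u_x\,d\Pi$. For every $L$ we thus have the exact identity

$$
\int d\Pi(m)\,\Big\langle\prod_{j=1}^p|\psi_j(L)|^{k_j}\Big\rangle=e^{L\mu(k)} .\tag{30}
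$$

By Lemma 1, the left side lies within a constant factor of $Z_L\int\prod_j(1+|m_j|^2)^{k_j/2}\,d\Pi$. This proves Eq. (29).

As a limit of convex functions, $\mu$ is convex. A finite convex function whose partial derivatives exist is differentiable, so Lemma 2 completes the proof. ∎

## IV. Explicit evaluation of the Legendre transform

General theorems turn Proposition 1 into a large deviation principle with an implicit rate function $J$ (subsection A). We then show that $J$ is infinite outside the admissible profiles (subsection B). A Green formula in the energy plane (subsection C) gives the two inequalities $J\le I$ and $J\ge I$ (subsections D and E).

### A. Large deviation principle with an implicit rate function

By Proposition 1 and the Gärtner–Ellis theorem [20, Theorem 2.3.6], each vector $(\lambda_L(z_1),\dots,\lambda_L(z_p))$ satisfies a large deviation principle whose rate is the Legendre transform of $\mu$. The Dawson–Gärtner theorem [20, Theorem 4.6.1] assembles these into a large deviation principle for the topology of pointwise convergence, with rate

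$$
J(\lambda)=\sup_{p,\,z_j,\,k_j}\Big[\sum_{j=1}^pk_j\lambda(z_j)-\mu(k)\Big].\tag{31}
$$

The three values $\lambda(i)$, $\lambda(2i)$ and $\lambda(1+i)$ control a profile on every compact subset of $\mathbb H$. Indeed, by Harnack's inequality, $\lambda(2i)-\lambda(i)$ controls $\operatorname{Im}F_\lambda(i)$. By the Herglotz representation, this controls $F_\lambda-\operatorname{Re}F_\lambda(i)$ on compact sets. The difference $\lambda(1+i)-\lambda(i)$ then controls $\operatorname{Re}F_\lambda(i)$.

So the profiles for which these three values are at most $R$ in modulus form a compact set. Since $\mu$ is finite, $\lambda_L$ is exponentially tight in $\mathcal X$. By the inverse contraction principle [20, Theorem 4.2.4], Eq. (13) holds with $J$ in place of $I$, and $J$ has compact sublevel sets.

The function $J$ is convex by Eq. (31). It has a zero, and any zero satisfies $\lambda(z_j)=\partial_{k_j}\mu(0)=\lambda_*(z_j)$ at all points. It remains to prove that $J=I$.

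### B. Profiles of finite cost are admissible

Suppose that $J(\lambda)<\infty$, and write $\mu_\sigma(k;z)$ for the function $\mu$ at a single energy $z$.

Since $\|T_L\|\ge1$, Lemma 1 gives $\mu_\sigma(k;z)\le0$ for $k<0$. Hence $k\lambda(z)\le J(\lambda)$ for all $k<0$, which forces $\lambda(z)\ge0$.

For the growth condition, Brownian scaling gives $\mu_\sigma(k;rz)=\sqrt r\,\mu_{\sigma r^{-3/4}}(k;z)$. Therefore

$$
\pm\frac{\lambda(rz)}{\sqrt r}\le\frac{J(\lambda)}{\sqrt r}+\mu_{\sigma r^{-3/4}}(\pm1;z).\tag{32}
$$

The condition $Q\ge0$ is preserved by the dynamics. Applying Lemma 1 successively on intervals of length $L\ge2$, we obtain $\mu_\sigma\le L^{-1}\ln(CZ_L)$, with $C$ uniform for bounded $\sigma$.

Put $\kappa=\sqrt{-z}$. At fixed $L$, the bounds of Appendix A and dominated convergence give $Z_L(\pm1)\to|\sinh(\kappa L)/\kappa|^{\pm1}$ as $\sigma\to0$. Letting $L\to\infty$ afterwards yields

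$$
\limsup_{\sigma\to0}\mu_\sigma(\pm1;z)\le\pm\operatorname{Re}\kappa .
$$

With Eq. (32), this proves the second condition in Eq. (11).

### C. Green formula in the energy plane

An admissible profile is a nonnegative harmonic function with $\lambda(iy)=o(y)$, and it decreases to its boundary values. It is therefore their Poisson integral:

$$
\lambda(z)=\int dE\,P_z(E)\,\lambda(E).\tag{33}
$$

Fix a smooth radial function $\chi$ on $\mathbb C$ with compact support, such that $0\le\chi\le1$ and $\chi=1$ near the closed unit disc. Put $\chi_r(z)=\chi(z/r)$.

**Lemma 4.** *Let $\lambda$ be admissible. Let $U$ be any harmonic function on $\mathbb H$, smooth up to the real axis, that satisfies Eq. (20) with some real constant $\mu$. Then*

$$
\lim_{r\to\infty}\int_{\mathbb R}\chi_r\Big[\frac{\partial_yU}{\pi}\,\lambda\,dE-U\,dN\Big]=\mu .\tag{34}
$$

*Proof.* The kernel $(1+Ez)/(E-z)$ is bounded in $L^{3/2}$ on bounded subsets of $\mathbb H$, uniformly in $E$. By the Herglotz representation, the norm of $\nabla\lambda$ in that space is at most $C|F_\lambda(i)|$.

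Apply Green's identity to the functions $U$ and $\chi_r\,\lambda(\cdot+i\epsilon)$, and let $\epsilon\downarrow0$. Since $\partial_y\chi_r=0$ on the real axis, we get

$$
\int_{\mathbb R}\chi_r\big[\lambda\,\partial_yU\,dE-\pi U\,dN\big]=\int_{\mathbb H}U^{(r)}\big[2\nabla\lambda^{(r)}\cdot\nabla\chi+\lambda^{(r)}\Delta\chi\big]\,dE\,dy .\tag{35}
$$

On the right we have rescaled the variables, with $U^{(r)}(z)=\sqrt r\,U(rz)$ and $\lambda^{(r)}(z)=\lambda(rz)/\sqrt r$. The integrand is supported in a fixed half-annulus.

On this half-annulus, $U^{(r)}$ is uniformly bounded and converges pointwise to $U^{(\infty)}=-2\mu\operatorname{Re}(-z)^{-1/2}$. By Harnack's inequality, $\lambda^{(r)}$ converges to $\lambda^{(\infty)}=\operatorname{Re}\sqrt{-z}$ locally uniformly in $\mathbb H$. The functions $\lambda^{(r)}$ are uniformly bounded on the half-annulus, by positivity and monotonicity in $y$. Their gradients are bounded in $L^{3/2}$ and converge pointwise, so they converge in $L^1$. Hence the right side of Eq. (35) converges to the same expression with $U^{(\infty)}$ and $\lambda^{(\infty)}$.

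We evaluate this limit by Green's identity on $\mathbb H\cap\{|z|>1\}$. In polar coordinates $z=Re^{i\theta}$,

$$
\lambda^{(\infty)}=R^{1/2}\sin\frac\theta2,\qquad U^{(\infty)}=-2\mu R^{-1/2}\sin\frac\theta2 .
$$

Both functions vanish on the positive axis, and both normal derivatives vanish on the negative axis. Only the unit half-circle contributes, and it gives

$$
\int_0^\pi\big[\lambda^{(\infty)}\partial_RU^{(\infty)}-U^{(\infty)}\partial_R\lambda^{(\infty)}\big]\,d\theta=2\mu\int_0^\pi\sin^2\frac\theta2\,d\theta=\pi\mu .\qquad∎
$$

### D. Upper bound $J\le I$

Let $I(\lambda)<\infty$, and let $U$ solve Eq. (16) for arbitrary $z_j$ and $k_j$. By Eq. (33), $\int\chi_r\,s\lambda\,dE$ tends to $\sum_jk_j\lambda(z_j)$. Inserting Eq. (16) into Eq. (34) therefore gives

$$
\sum_{j=1}^pk_j\lambda(z_j)-\mu(k)=\lim_{r\to\infty}\int dE\,\chi_r\,\big[U\rho-(e^U-1)\,w\lambda\big].\tag{36}
$$

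For $\rho,a\ge0$, we have the elementary formula

$$
\sup_{u\in\mathbb R}\,[u\rho-(e^u-1)a]=\rho\ln\frac\rho a-\rho+a\ge0 .\tag{37}
$$

So the right side of Eq. (36) is at most $I(\lambda)$. Taking the supremum in Eq. (31) gives $J(\lambda)\le I(\lambda)$.

### E. Lower bound $J\ge I$

Let $J(\lambda)<\infty$, so that $\lambda$ is admissible. We now read Eq. (16) in the opposite direction: we choose the solution and compute the source. For a real function $f\in C_c^\infty(\mathbb R)$, let $U_f$ be its Poisson extension and set

$$
s_f=\frac1\pi\,\partial_yU_f-w\,(e^f-1).
$$

Outside the support of $f$ we have $s_f(E)=\pi^{-2}\int f(E')(E-E')^{-2}\,dE'$. So $s_f/P_i$ is continuous on the circle $\mathbb R\cup\{\infty\}$.

Since $U_f=O(1/|z|)$, Lemma 4 applies with the constant $0$. It gives

$$
\int s_f\,\lambda\,dE=\int f\,dN-\int(e^f-1)\,w\lambda\,dE .\tag{38}
$$

The functions $P_z/P_i$ span a dense subspace of the continuous functions on the circle, because a measure with vanishing Poisson integral is zero. For every $\epsilon>0$, there is thus a source $s$ of the form (15) with

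$$
s_f-\epsilon P_i\le s\le s_f .
$$

Let $U$ and $\mu$ correspond to this source. At every real point where $U_f>U$,

$$
\frac1\pi\,\partial_y(U_f-U)=w\,(e^{U_f}-e^U)+s_f-s>0 .
$$

The comparison principle of Appendix B gives $U\ge U_f$. As $U_f=O(1/|z|)$, the limit in Eq. (20) forces $\mu\le0$. Consequently

$$
J(\lambda)\ge\int s\lambda\,dE-\mu\ge\int s_f\,\lambda\,dE-\epsilon\lambda(i).
$$

Letting $\epsilon\to0$ and using Eq. (38), we obtain

$$
J(\lambda)\ge\sup_{f\in C_c^\infty(\mathbb R)}\Big[\int f\,dN-\int(e^f-1)\,w\lambda\,dE\Big].\tag{39}
$$

Both $dN$ and $w\lambda\,dE$ are locally finite measures, so the supremum is unchanged if $f$ ranges over bounded Borel functions with bounded support. If $dN$ charges a bounded set of zero measure for $w\lambda\,dE$, large multiples of its indicator make the supremum infinite. Otherwise, truncations of $\ln(\rho/w\lambda)$ show that it equals the integral (12). In both cases the supremum is $I(\lambda)$.

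This proves $J=I$, and with it Theorem 1. ∎

## V. Applications

We first return to real energies, for the transfer matrix (subsection A) and for the numbers of levels (subsection B). Subsection C turns Theorem 1 into an inequality for other potentials, and subsection D gives an explicit case of equality.

### A. Generalized Lyapunov exponents at real energies

**Corollary 1.** *Let $E_1,\dots,E_p$ be distinct real energies, and let $k_1,\dots,k_p$ be all nonnegative or all nonpositive. Then*

$$
\lim_{L\to\infty}\frac1L\ln\Big\langle\prod_{j=1}^p\|T_L(E_j)\|^{k_j}\Big\rangle=\sup_{\lambda:\,I(\lambda)<\infty}\Big[\sum_{j=1}^pk_j\lambda(E_j)-I(\lambda)\Big].\tag{40}
$$

*For $p=1$ this covers every real $k$.*

*Proof.* Put $a_L(y)=L^{-1}\ln\langle\prod_j\|T_L(E_j+iy)\|^{k_j}\rangle$. This function is continuous and monotone in $y\ge0$, by subsection II A. For $y>0$, Lemma 1, Theorem 1 and Varadhan's lemma [20, Theorem 4.3.1] give

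$$
\lim_{L\to\infty}a_L(y)=\sup_\lambda\mathcal F_y(\lambda),\qquad \mathcal F_y(\lambda)=\sum_jk_j\lambda(E_j+iy)-I(\lambda).
$$

The moment condition of that lemma holds because $\mu(2k)$ is finite.

If all $k_j\le0$, then $La_L$ is superadditive. The limit in $L$ and the limit $y\downarrow0$ are then both suprema. They commute with each other and with the supremum over $\lambda$, which gives Eq. (40).

If all $k_j\ge0$, then $La_L$ is subadditive and both limits are infima. So the left side of Eq. (40) equals $\inf_{y>0}\sup_\lambda\mathcal F_y$. The functions $\mathcal F_y$ are upper semicontinuous and decrease as $y\downarrow0$. Their superlevel sets are compact, because Eq. (31) gives $\mathcal F_y\le[\mu(2k)-I]/2$. A decreasing family of nonempty compact sets has a common point, so the infimum and the supremum can be exchanged. ∎

When growth is measured by the norm of the transfer matrix, the one-energy generating function is thus a contraction of Eq. (12).

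### B. Numbers of levels in energy windows

**Corollary 2.** *Let $A_1,\dots,A_p$ be bounded intervals. The numbers of levels per unit length in these intervals satisfy a joint large deviation principle with rate*

$$
(n_1,\dots,n_p)\mapsto\inf\Big\{I(\lambda):\int_{A_j}dN=n_j\ \text{ for all }j\Big\}.\tag{41}
$$

*Proof.* If $I(\lambda)<\infty$, then $dN$ has no atoms, so each map $\lambda\mapsto\int_{A_j}dN$ is continuous at $\lambda$. Continuity at the points of finite rate suffices for the contraction principle [20, Theorem 4.2.1 and the remarks after it]. ∎

### C. Spectral bound on the entropy of other random potentials

**Corollary 3.** *For each $L$, let $\tilde{\mathbb P}_L$ be a law of the potential on $[0,L]$, with finite relative entropy $\mathcal H_L$ with respect to the white noise $\sigma\eta$. Suppose that under these laws $\lambda_L$ converges in probability to a deterministic profile $\lambda$. Then*

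$$
I(\lambda)\le\liminf_{L\to\infty}\frac{\mathcal H_L}{L}.\tag{42}
$$

*For every profile with $I(\lambda)<\infty$, some such family of laws gives equality.*

*Proof.* Let $A$ be a closed neighbourhood of $\lambda$. The entropy inequality reads

$$
-\tilde{\mathbb P}_L(\lambda_L\in A)\,\ln\mathbb P(\lambda_L\in A)\le\mathcal H_L+\ln2 .
$$

With Eq. (13), it gives $\inf_AI\le\liminf\mathcal H_L/L$. Shrinking $A$ and using lower semicontinuity proves Eq. (42).

For equality, condition the white noise on the event that $\lambda_L$ lies in an open ball around $\lambda$, for a metric that defines the topology of $\mathcal X$. The relative entropy is minus the logarithm of the probability of this event. If the radius tends to zero slowly enough, the lower bound in Eq. (13) gives $\limsup\mathcal H_L/L\le I(\lambda)$. ∎

When the right side of Eq. (42) is finite, the density of states is thus absolutely continuous, and the Lyapunov exponent is positive at $dN$-almost every energy. In this sense Eq. (42) is a quantitative counterpart, for potentials of finite relative entropy, of Kotani's link between randomness and a positive Lyapunov exponent [21]. The use of large deviations to compare a potential with its spectral data follows Gamboa, Nagel and Rouault [22].

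For instance, take the potential $\sigma\eta+u$, where $u$ is deterministic with spatial mean square $\overline{u^2}$. The Cameron–Martin formula gives $\mathcal H_L=\int_0^Lu^2\,dx/(2\sigma^2)$. Whenever the profile of this potential is self-averaging in the sense of Corollary 3, it satisfies

$$
\int dE\left[\rho\ln\frac\rho{w\lambda}-\rho+w\lambda\right]\le\frac{\overline{u^2}}{2\sigma^2}.\tag{43}
$$

### D. Example of a uniform shift

A constant $u=a$ shifts the spectrum and provides an independent check of Eq. (12). Write $\Omega_a$, $\lambda_a$ and $N_a$ for the functions $\Omega$, $\lambda_*$ and $N_*$ translated by $a$. By Eq. (10), the integrand of $I(\lambda_a)$ is

$$
\frac{d}{dE}\Big[N_a\ln\frac{N_a}{N_*}-N_a+N_*\Big]+\frac2D\,(N_a-N_*)(\lambda_*-\lambda_a).
$$

The bracket vanishes at $\pm\infty$, and the second term equals $\operatorname{Im}[(\Omega_a-\Omega)^2]/(\pi D)$. By Eq. (8), $(\Omega_a-\Omega)^2=-a^2/(4z)+O(|z|^{-3/2})$. Closing the contour in the upper half-plane gives

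$$
I(\lambda_a)=\frac{a^2}{4D}=\frac{a^2}{2\sigma^2}.\tag{44}
$$

This is exactly the Gaussian cost of shifting the mean of the potential, so Eq. (43) is an equality in this case.

## VI. Conclusion

We have proved that the Lyapunov exponent of the Halperin model, taken at all energies of the upper half-plane, satisfies a large deviation principle with the explicit rate function (12). The proof combines an exact eigenvector for the tilted dynamics of several Riccati variables with a Green formula that evaluates the Legendre transform. At the exponential scale, the levels behave as Poisson events of intensity $w(E)\lambda(E)$ per unit length, where $\lambda$ is the Lyapunov exponent that they themselves produce through the Thouless relation.

We have not obtained a closed form for the contraction (40) to a single energy. We have also not treated the random supersymmetric potential of [1], for which it is natural to ask whether Eq. (1) holds with the corresponding ratio $\rho_*/\lambda_*$.

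## Appendix A: Transfer-matrix estimates and proof of Lemma 1

We first control the dynamics on a unit interval, and then compare all boundary conditions with the transfer matrix of the bulk.

### 1. Estimates on a unit interval

On $[x_0,x_0+1]$, put $\beta(x)=\sigma(B_x-B_{x_0})$ and $b=b(x_0)=1+|z|^{1/2}+\sup|\beta|$. The variable $b$ has Gaussian tails. For the vector $u=(\psi,(\psi'-\beta\psi)/b)$, Eq. (3) becomes the ordinary differential equation

$$
u_1'=\beta u_1+bu_2,\qquad u_2'=-\frac{z+\beta^2}{b}\,u_1-\beta u_2 .\tag{A1}
$$

We have $|u'|\le2b|u|$ and $|u|/2\le|Y|\le2b|u|$. So all transfer matrices within the interval, and their inverses, have norm at most $e^{Cb}$, with $C$ a numerical constant. This gives the order and moment bounds used in subsection II A.

We also need the lower bound

$$
\int_{x_0}^{x_0+1}|\psi|^2\,dx\ge e^{-Cb}\,|Y(x_0+1)|^2 .\tag{A2}
$$

Normalize $|u(x_0)|=1$. On the initial interval of length $1/(40b)$, we have $|u(x)-u(x_0)|<1/16$. There are two cases.

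- If $|u_1(x_0)|\ge1/4$, then $|\psi|\ge1/8$ on this interval.
- Otherwise $|u_2(x_0)|>3/4$ and $|u_1'-bu_2(x_0)|\le3b/8$. Then $|\psi(x)-\psi(x')|\ge3b|x-x'|/8$ on this interval.

In both cases $\int|\psi|^2\,dx\ge c/b$, which gives Eq. (A2).

### 2. Comparison with the bulk transfer matrix

Fix $z\in\mathbb H$; constants may now depend on $z$. Let $|Y(0)|=1$, $Q(Y(0))\ge0$ and $L\ge2$. Equations (4) and (A2) give

$$
Q(Y(1))\ge e^{-Cb(0)}|Y(1)|^2,\qquad Q(Y(L))\ge e^{-Cb(L-1)}|Y(L)|^2 .\tag{A3}
$$

Since $Q(Y)\le|\psi|\,|Y|$, the second bound yields $|\psi(L)|\ge e^{-Cb(L-1)}|Y(L)|$.

Let $\tilde Y$ be any vector of norm $\frac12e^{-Cb(0)}|Y(1)|$. By the first bound, $Q(Y(1)+t\tilde Y)>0$ for all complex $t$ with $|t|\le1$. The dynamics preserves this inequality. So neither component of $Y(L)+t\,T_{[1,L]}\tilde Y$ vanishes for $|t|\le1$, where $T_{[1,L]}$ is the transfer matrix from $1$ to $L$.

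Each component of $T_{[1,L]}\tilde Y$ is therefore smaller in modulus than the corresponding component of $Y(L)$. This gives $\|T_{[1,L]}\|\le e^{C'b(0)}|Y(L)|$.

Combining these bounds with those on the first and last unit intervals, we find that each of $|\psi(L)|$, $|Y(L)|$ and $\|T_L\|$ lies between the two numbers

$$
e^{\pm C[b(0)+b(L-1)]}\,\|T_{[1,L-1]}(z)\| .\tag{A4}
$$

Apply this at each $z_j$, raise to the power $k_j$, multiply and average. The bulk matrices are independent of the variables $b(0)$ and $b(L-1)$, which have all exponential moments, uniformly for bounded $\sigma$. So the three averages of Lemma 1, and $Z_L$ itself, lie within constant factors of the finite quantity $\langle\prod_j\|T_{[1,L-1]}(z_j)\|^{k_j}\rangle$. ∎

## Appendix B: Solution of the boundary problem and proof of Lemma 2

The existence and decay of $U$ follow from a comparison principle, and the identities for $\Phi$ follow from Liouville's theorem. All harmonic functions in this appendix are smooth up to the real axis.

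### 1. Comparison principle

*Let $V$ be harmonic on $\mathbb H$ and bounded above. If $\partial_yV>0$ at every real point where $V>0$, then $V\le0$.*

To see this, consider the function $\max(V(E+i|y|),0)$ on $\mathbb C$. On the open set where it is positive, its Laplacian is the nonnegative measure $2\,\partial_yV\,\delta(y)$. It is therefore subharmonic on $\mathbb C$. Being bounded above, it is constant. A positive constant would contradict $\partial_yV>0$.

Applied to the difference of two solutions, this principle gives uniqueness for Eq. (16).

### 2. Existence

Choose $S(E)=C/(1+E^2)\ge|s(E)|$. Since $\int w\,dE=\infty$, there is a function $\phi\in C_c^\infty(\mathbb R)$ with $0\le\phi\le w/2$ and $\int\phi\,dE=\int S\,dE$.

The Cayley transform turns the condition $\pi^{-1}\partial_yV=S-\phi$ into a Neumann problem on the disc with smooth data of mean zero. It has a bounded harmonic solution $V$, and we fix the additive constant so that $V\le-1$.

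Replace $w$ by $w_r=w\chi_r$, with $r$ so large that $w_r\ge2\phi$. Then

$$
\frac1\pi\,\partial_yV\ge w_r(e^V-1)+s,\qquad\frac1\pi\,\partial_y(-V)\le w_r(e^{-V}-1)+s .
$$

So $V\le-V$ are a subsolution and a supersolution of the truncated problem, whose data are smooth on the closed disc. For such a problem, monotone iteration produces a smooth solution between any ordered subsolution and supersolution [23].

These solutions are bounded uniformly in $r$. Local Schauder estimates for the Neumann problem then bound all their derivatives on compact subsets of the closed half-plane. A subsequence converges to a solution of Eq. (16) with $|U|\le\sup|V|$. This bound is uniform for $k$ in bounded sets.

### 3. Decay at infinity

We prove the following linear estimate. *If $V$ is bounded and harmonic, and $c(E)\ge\epsilon\,w(E)$ for some $\epsilon>0$, then*

$$
\Big|\frac1\pi\,\partial_yV-cV\Big|\le\frac1{1+E^2}\ \text{ on }\mathbb R\quad\Longrightarrow\quad|V(z)|\le\frac{C_\epsilon}{(1+|z|)^{1/2}} .\tag{B1}
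$$

For a large constant $a$, write $-z-ia=Re^{-i\theta}$ with $0<\theta<\pi$. Then $R\ge a$. Consider the harmonic function

$$
\Theta=R^{-1/2}\cos\frac\theta2-\frac{\sqrt a}{10}\,R^{-1}\sin\theta .
$$

It satisfies $\frac45R^{-1/2}\cos\frac\theta2\le\Theta\le R^{-1/2}$. On the real axis we have $R\sin\theta=a$ and

$$
-\partial_y\Theta=\frac12R^{-3/2}\sin\frac{3\theta}2+\frac{\sqrt a}{10}\,R^{-2}\cos2\theta .
$$

We distinguish three ranges on the real axis.

- For $\theta\le\pi/6$, we have $-\partial_y\Theta\ge\sqrt a\,R^{-2}/20$.
- For $\pi/6\le\theta\le7\pi/12$, we have $-\partial_y\Theta\ge(\frac12\sin\frac\pi8-\frac1{10})R^{-3/2}$, and the coefficient is positive.
- For $\theta\ge7\pi/12$, we have $E\ge R/4$ and $\Theta\ge\frac25aR^{-3/2}$. So $\epsilon w\Theta$ is at least a constant times $\epsilon a/R$. For large $a$ this exceeds $R^{-3/2}$, which bounds $|\partial_y\Theta|$.

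Hence there is $c_0>0$ such that

$$
-\frac1\pi\,\partial_y\Theta+\epsilon w\Theta\ge\frac{c_0}{1+E^2}\qquad\text{on }\mathbb R .
$$

The two functions $\tilde V=\pm V-\Theta/c_0$ then satisfy $\pi^{-1}\partial_y\tilde V\ge c\tilde V$. By the comparison principle they are nonpositive, which proves Eq. (B1).

Taking $c=w\int_0^1e^{\tau U}d\tau$ gives the first part of Eq. (20).

### 4. Integral representation and Riccati equation for $\Phi$

The function $\Phi$ is holomorphic on $\mathbb H$ and smooth up to the real axis. There, Eqs. (10), (16) and (17) give

$$
\operatorname{Im}\Phi=\pi n,\qquad D\,\frac{n'}n+2\operatorname{Re}\Phi=\frac D2\sum_{j=1}^{2p}\frac{k_j}{E-z_j}.\tag{B2}
$$

We will use twice the fact that an entire function bounded by $C(1+|z|)^C|y|^{-l}$, for some integer $l$, is a polynomial. To prove it, multiply the function by $(z^2-R^2)^l$ and apply the maximum principle on the circle $|z|=R$, where $|z^2-R^2|=2R|y|$.

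Let

$$
\Psi(z)=\int dE\,n(E)\left[\frac1{E-z}-\frac E{1+E^2}\right].
$$

By Eq. (B2), $\Phi-\Psi$ has real boundary values, so it extends to an entire function by reflection. Since $|\nabla U|\le C/y$, this function is bounded by $C(1+|z|)^2/|y|$. It is $o(y)$ on the imaginary axis, so it is a real constant. This proves Eq. (18).

Let $\mathcal R$ be the difference of the two sides of Eq. (19). It is holomorphic on $\mathbb H$. It is real on the real axis by Eq. (B2), since $\sum_{j\le2p}k_j\Phi(z_j)/(E-z_j)$ is real. So it is entire, and the same argument shows that it is a polynomial.

On the imaginary axis, $\Phi-\Omega=O(1/y)$ and $\Phi'-\Omega'=O(1/y^2)$. Equation (8) then gives $\mathcal R(iy)=O(y^{-1/2})$. Hence $\mathcal R=0$, which is Eq. (19) on $\mathbb H$. It holds in the lower half-plane by conjugation.

### 5. Leading behaviour of $U$

Put $K=\sum_{j\le p}k_j$ and $g=(\partial_E-i\partial_y)U$, and let $z$ tend to infinity along a ray in $\mathbb H$. The decay of $U$ gives $g=O(|z|^{-3/2})$, and Eq. (17) gives

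$$
\Phi-\Omega=\frac{DK}{2z}-\frac D2\,g+O(|z|^{-2}).
$$

Subtracting Eq. (8) from Eq. (19), we find

$$
\frac{DK\Omega}{z}-D\Omega g=\frac{DK\Omega}z+\frac{D\mu}z+O(|z|^{-3/2}).
$$

So $g=-\mu(-z)^{-3/2}+O(|z|^{-2})$. Integrating along the ray from infinity, where $U$ vanishes, yields

$$
U=-2\mu\operatorname{Re}(-z)^{-1/2}+O(1/|z|).
$$

This is the second part of Eq. (20).

### 6. Differentiability in $k$

Write $U_k$ for the solution with parameters $k$, and let $e_j$ be the $j$-th unit vector. For $0<|t|\le1$, the quotient $V_t=(U_{k+te_j}-U_k)/t$ is bounded and satisfies

$$
\frac1\pi\,\partial_yV_t=c_tV_t+P_{z_j},\qquad c_t=w\int_0^1e^{U_k+\tau tV_t}\,d\tau\ge\epsilon w,
$$

with $\epsilon>0$ independent of $t$. By Eq. (B1), $V_t$ is bounded uniformly in $t$, so $c_t\to we^{U_k}$ locally uniformly as $t\to0$.

By the local Schauder estimates, the family $V_t$ is precompact in $C^1$ on compact subsets of the closed half-plane. Every limit point as $t\to0$ is a bounded harmonic solution of

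$$
\frac1\pi\,\partial_yV=we^{U_k}V+P_{z_j}.
$$

This solution is unique by the comparison principle, so $V_t$ converges.

By Eq. (17), the values $\Phi(z_i)$ have partial derivatives in $k$, and so does $\mu$. At $k=0$ we have $U=0$ and $\Phi=\Omega$, which gives $\partial_{k_j}\mu(0)=\lambda_*(z_j)$. ∎
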